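\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Uniform small-noise error bounds of the ensemble transform Kalman filter with multiplicative inflation and finitely many members in infinite dimensions}
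\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data assimilation recovers the state of a dynamical system from a model and noisy observations.
The ensemble transform Kalman filter (ETKF) does so with $N$ model runs, and it is usually stabilized by multiplicative covariance inflation.
Takeda and Sakajo gave a uniform-in-time error bound for it when the state is fully observed, the state dimension is less than $N$, and the ensemble is assumed to stay in a ball.
We prove a uniform-in-time mean square bound of the order of the noise variance $\gamma^2$ with finite $N$ in infinite dimensions.
The dynamics is assumed to be smoothing, and its linearization to preserve a family of $k$-dimensional subspaces that approximate smooth states.
The bound requires $N>k$, large inflation, small $\gamma$, sufficiently resolved observations, and an initial covariance of size $\gamma^2$ that covers one of the subspaces.
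The observations may be partial, and the initial error need not be small.
For semilinear parabolic equations with large spectral gaps and globally regular nonlinearity, the bound holds for the unmodified filter with Gaussian noise.
It also holds for the Navier--Stokes equations on the rotating sphere, with any viscosity and any smooth steady force, if the ensemble mean is projected onto a fixed ball.
For vorticity in $H^s$, $s\ge3$, and small bounded noise, this projection is unnecessary.
No additive inflation, localization or resampling is used.
\end{abstract}

\section{Introduction}
In the filtering problem of data assimilation, an unknown trajectory of a known dynamical system is estimated from the noisy observations received so far.
A filter alternates between a prediction with the model and a correction by the latest observation, called the analysis.
For linear models with Gaussian noise, the Kalman filter performs both steps exactly.
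For large nonlinear models, the ensemble Kalman filter replaces its mean and covariance by those of $N$ model states.
The ensemble transform Kalman filter (ETKF) \cite{BEM,HKS} is a deterministic implementation of this idea.

The ensemble covariance tends to become too small, and it is therefore inflated.
Additive inflation supplies variance in directions chosen by the user.
Multiplicative inflation, the usual choice for the ETKF, only rescales the variance already present.
Every correction then lies in a space of dimension at most $N-1$ that is selected by the past of the filter.
An error bound for a partial differential equation must show that this space keeps covering the directions in which errors grow.

Most accuracy results for nonlinear infinite-dimensional models use additive inflation.
Kelly, Law and Stuart \cite{KLS} treat full observations.
Biswas and Branicki \cite{BB} treat the partially observed Navier--Stokes equations in continuous time, with localization in addition.
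Sanz-Alonso and Waniorek \cite{SW} treat partially observed square root filters, adding fresh noise to the members and projecting them onto a ball in every cycle.
For finite-dimensional hyperbolic systems, Gonz\'alez-Tokman and Hunt \cite{GH} show that a suitably initialized ensemble shadows the true trajectory.
For linear models, Cheng, Sanz-Alonso and Waniorek \cite{CSW} obtain time-uniform accuracy with small ensembles and no inflation.
Takeda and Miyoshi \cite{TM} give numerical evidence that the necessary ensemble size is governed by the number of unstable directions.

Our starting point is the theorem of Takeda and Sakajo \cite[Theorem 3]{TS} on the ETKF with multiplicative inflation.
Its bound is uniform in time, with leading term $m\gamma^2/(1-\theta)$, where $m$ is the state dimension, $\gamma^2$ is the noise variance and $\theta<1$.
It assumes $m<N$, full observations, and that all members stay in an absorbing ball forever.
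The case $N<m\le\infty$ is posed there as an open problem.

This paper gives a bound in that case for small noise, large inflation and a suitably spread initial ensemble.
Theorem~\ref{thm:main} allows $m=\infty$ and sufficiently resolved partial observations, and it replaces $m$ in the bound by a number not exceeding $N-1$.
Its main hypothesis is an invariance property of the linearized model.
Theorem~\ref{thm:ns} applies it to the Navier--Stokes equations on the rotating sphere, with no hyperbolicity hypothesis and no restriction on the viscosity or the observation interval.
For this model we keep the ensemble mean in a ball by a projection, in the manner of \cite{SS,SW}, and we give conditions under which the projection never acts.

Two tools come from earlier work.
Invariant cones are standard in the theory of inertial manifolds \cite{Z}, and the idea of keeping an ensemble aligned with the dominant directions appears in \cite{GH}.
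On the sphere, we remove the off-diagonal part of the transport term by a conjugation.
This is the averaging method of \cite{We,BGMR}, and it is applied to the Navier--Stokes equations on the sphere in \cite{IM} to construct inertial manifolds.
A filter raises a further difficulty, because each analysis moves the base point, and hence the cone, by an amount that need not be small.
We construct conjugations that almost commute, so that the ensemble survives these jumps, and we prove the required estimates directly.

Section~\ref{sec:setup} describes the problem and the algorithm.
Section~\ref{sec:bounds} proves the error bound, and Section~\ref{sec:models} verifies its hypotheses.
Section~\ref{sec:summary} discusses what remains open.

\section{Filtering problem and algorithm}\label{sec:setup}
\subsection{Notations}
Let $\U$ and $\Y$ be real separable Hilbert spaces.
Their norms and the associated operator norms are written $|\cdot|$.
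Let $\W\subset\U$ be a Hilbert space of smoother states, with norm $\|\cdot\|\ge|\cdot|$.
The orthogonal projection onto a subspace $S$ is $\Pi_S$, and $\succeq$ is the order of quadratic forms.

We identify an ensemble $V=[v^{(n)}]_{n=1}^N$ with the linear map $\R^N\to\U$ whose columns are $v^{(n)}$.
Its mean, deviation and covariance are
\[
\overline v=\frac1N\sum_n v^{(n)},\qquad dV=[v^{(n)}-\overline v]_{n=1}^N,\qquad C=\frac{dV\,dV^*}{N-1}.
\]
We put $|V|_\HS^2=\sum_n|v^{(n)}|^2$ and $\|V\|_\HS^2=\sum_n\|v^{(n)}\|^2$.
Lower bounds for singular covariances are handled by a special case of Douglas' lemma \cite{D}.

\begin{lemma}\label{lem:right}
Let $X:\R^N\to\U$ be linear, let $S\subset\U$ be a finite-dimensional subspace, and let $\lambda>0$.
Then $XX^*\succeq\lambda\Pi_S$ if and only if there is a linear map $R:S\to\R^N$ with $XRz=z$ on $S$ and $|R|\le\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
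If $R$ exists, then $\Pi_S=(R\Pi_S)^*X^*$, so $|\Pi_Sw|\le\lambda^{-1/2}|X^*w|$ for all $w$.
Conversely, this inequality shows that $X^*w\mapsto\Pi_Sw$ is a well-defined map of norm at most $\lambda^{-1/2}$.
Extend it by zero on $(\ran X^*)^\perp$, and let $R$ be the restriction of its adjoint to $S$.
\end{proof}

\subsection{State space model}
Let $\Psi_t$ be a continuous semiflow on $\U$, fix $h>0$, and put $\Psi=\Psi_h$.
The true states and the observations are
\[
u_j=\Psi(u_{j-1}),\qquad y_j=Hu_j+\xi_j,\qquad j\in\N,
\]
where $H:\U\to\Y$ is linear and $|H|\le1$.
The noises are centered, independent of each other and of the initial data, and satisfy $\E\langle\xi_j,y\rangle^2\le\gamma^2|y|^2$ for all $y\in\Y$.
The main example is $N(0,\gamma^2I)$.
When $\dim\Y=\infty$, we read this as white noise; the filter uses only finite-dimensional projections of it.
The $\sigma$-algebra generated by $u_0$, the initial ensemble and $\xi_1,\dots,\xi_j$ is $\F_j$.

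\subsection{The ETKF with multiplicative inflation}
\begin{definition}\label{def:etkf}
Let $N\ge2$ and $\alpha\ge1$, and let $\K\subset\U$ be closed and convex.
\begin{enumerate}[label=(\Roman*)]
\item Choose an ensemble $V_0$ with $\overline v_0\in\K$.
\item (Prediction.) Set $\widehat V_j=[\Psi(v_{j-1}^{(n)})]_{n=1}^N$, with mean $\overline{\widehat v}_j$ and covariance $\widehat C_j$.
\item (Analysis.) Set
\[
Z_j=\frac{\alpha\,d\widehat V_j}{\gamma\sqrt{N-1}},\qquad
T_j=(I+Z_j^*H^*HZ_j)^{-1/2},\qquad K_j=Z_jT_j^2Z_j^*H^*,
\]
and $m_j=\overline{\widehat v}_j+K_j(y_j-H\overline{\widehat v}_j)$.
The ensemble $V_j$ has deviation $dV_j=\alpha\,d\widehat V_jT_j$, and its mean $\overline v_j$ is the point of $\K$ nearest to $m_j$.
Its covariance is $C_j$.
\end{enumerate}
\end{definition}
The columns of $dV_j$ sum to zero because $T_j$ fixes $(1,\dots,1)^*$.
The operator $K_j$ is the Kalman gain of $\alpha^2\widehat C_j$ for the noise covariance $\gamma^2I$.
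For $\K=\U$, the algorithm is the usual ETKF with multiplicative inflation, which we call the \emph{unmodified} ETKF.
We write
\[
r=\min\{N-1,\dim\Y\},\qquad \Pi_j=\Pi_{\ran(HZ_j)}.
\]
Thus $\Pi_j$ has rank at most $r$, and $K_j=K_j\Pi_j$.

\begin{lemma}\label{lem:gain}
We have $|HZ_jT_j|_\HS^2\le r$.
If $|Z_jc|\le b|HZ_jc|+b'|c|$ for all $c\in\R^N$, then
\[
|K_j|\le b+b',\qquad |(I-K_jH)Z_j|\le b+b'.
\]
\end{lemma}
\begin{proof}
We omit $j$.
A singular value $x$ of $HZ$ gives the singular value $x(1+x^2)^{-1/2}$ of $HZT$.
Hence $|HZT|\le1$, and the first claim follows from the rank bound.
Since $|T|\le1$, the hypothesis gives $|ZT|\le b+b'$.
Finally, $K=(ZT)(HZT)^*$ and $(I-KH)Z=Z-ZT^2(T^{-2}-I)=(ZT)T$.
\end{proof}

\section{Bounds for the filtering error with a finite ensemble}\label{sec:bounds}
\subsection{Assumptions on the dynamics and the observation}
The first assumption expresses regularity and smoothing.
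\begin{assumption}\label{as:reg}
The true states lie in $\K$, and $\Psi(\U)\subset\W$.
There is $L\ge1$ such that
\begin{align}
\|\Psi(u)-\Psi(v)\|&\le L|u-v| &&\text{if }\dist(u,\K)\le1,\ \dist(v,\K)\le1,\label{eq:smooth}\\
|\Psi(v+z)-\Psi(v)-D\Psi(v)z|&\le L|z|^2 &&\text{if }v\in\K,\ |z|\le1.\label{eq:taylor}
\end{align}
\end{assumption}

The second takes the place of finite dimensionality.
\begin{assumption}\label{as:fam}
There are $\delta\ge0$, $\mu,\kappa\in(0,1]$ and a nonempty family $\Fam$ of $k$-dimensional subspaces of $\U$ such that the following hold for every $S\in\Fam$.
\begin{enumerate}[label=(\alph*)]
\item $\dist(z,S)\le\delta\|z\|$ for all $z\in\W$.
\item If $v\in\K$ and a linear map $\Phi:S\to\U$ satisfies $|\Phi z-D\Psi(v)z|\le\kappa|z|$ on $S$, then $\Phi S\in\Fam$ and $|\Phi z|\ge\mu|z|$ on $S$.
\end{enumerate}
\end{assumption}
In (b), the point $v$ is unrelated to $S$.
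This is what allows large errors and large analysis increments.

The third is an interpolation inequality of the kind used for nudging in \cite{AOT}.
\begin{assumption}\label{as:obs}
There are $b\ge1$ and $\eta\ge0$ such that
\begin{equation}\label{eq:obs}
|z|\le b|Hz|+\eta\|z\|,\qquad z\in\W.
\end{equation}
If $N=k+1$, this is required only for those $z\in\W$ that belong to some $S\in\Fam$.
\end{assumption}
Full observation corresponds to $b=1$ and $\eta=0$.

\subsection{Error analysis}
Let $e_j=\overline v_j-u_j$.
\begin{thm}\label{thm:main}
Let $N\ge k+1$, and let Assumptions~\ref{as:reg}--\ref{as:obs} hold with $\delta\le1/(12bL)$.
Fix $\lambda_0\in(0,\frac12]$ and $\tau\ge2b\sqrt r$.
Suppose that $\E|e_0|^2<\infty$ and
\begin{equation}\label{eq:init}
C_0\succeq\lambda_0\gamma^2\Pi_{S_0}\ \text{ for some }S_0\in\Fam,\qquad \Tr C_0\le\tau^2\gamma^2.
\end{equation}
Suppose also that
\begin{equation}\label{eq:par}
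\alpha\ge\alpha_0:=\frac{8bL}{\mu\sqrt{\lambda_0}},\qquad
\eta\alpha L\tau\le1,\qquad
0<\gamma\le\gamma_0:=\frac{\kappa\sqrt{\lambda_0}}{L\tau^2\sqrt{N-1}}.
\end{equation}
Put
\[
b_*=b+\eta\alpha L\tau,\qquad D=(1+b_*)L\tau^2,\qquad
\theta=L\Big((1+b_*)\delta+\frac{b_*}{\alpha\mu\sqrt{\lambda_0}}\Big).
\]
Then $b_*\le2b$, $\theta\le\frac12$, and the filter of Definition~\ref{def:etkf} has the following properties for all $j\in\N$.
\begin{enumerate}[label=(\roman*)]
\item For every realization of the data, there is $S_j\in\Fam$ with
\[
\widehat C_j\succeq\mu^2\lambda_0\gamma^2\Pi_{S_j},\qquad
C_j\succeq\tfrac12\gamma^2\Pi_{S_j},\qquad \Tr C_j\le\tau^2\gamma^2.
\]
\item For every realization of the data,
\begin{equation}\label{eq:path}
|e_j|\le|m_j-u_j|\le\theta|e_{j-1}|+D\gamma^2+b_*|\Pi_j\xi_j|.
\end{equation}
\item The mean square error satisfies
\begin{equation}\label{eq:ms}
\E|e_j|^2\le\theta^j\,\E|e_0|^2+\frac{b_*^2r\gamma^2}{1-\theta}+\frac{D^2\gamma^4}{(1-\theta)^2}
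\le2^{-j}\,\E|e_0|^2+44b^2r\gamma^2.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:par}, $b_*\le2b$, and hence $\theta\le3bL\delta+\frac14\le\frac12$.
Put $X_j=dV_j/(\gamma\sqrt{N-1})$.
Then $C_j=\gamma^2X_jX_j^*$, and $X_j=Z_jT_j$ for $j\ge1$.
We prove (i) by induction, assuming \eqref{eq:init} with $j-1$ in place of $0$.

We begin with the prediction step.
Write $v=\overline v_{j-1}\in\K$ and $v^{(n)}=v^{(n)}_{j-1}$.
Since
\[
\sum_n|v^{(n)}-v|^2\le(N-1)\tau^2\gamma^2\le1,
\]
Assumption~\ref{as:reg} applies to all members.
The mean minimizes the sum of squared distances in $\W$, so $\|d\widehat V_j\|_\HS^2\le\sum_n\|\Psi(v^{(n)})-\Psi(v)\|^2$.
By \eqref{eq:smooth},
\begin{equation}\label{eq:ZW}
\|Z_j\|_\HS\le\alpha L\tau.
\end{equation}
Let $q^{(n)}=\Psi(v^{(n)})-\Psi(v)-D\Psi(v)(v^{(n)}-v)$, with mean $\overline q$.
By \eqref{eq:taylor}, $\sum_n|q^{(n)}|\le L(N-1)\tau^2\gamma^2$.
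Hence
\begin{equation}\label{eq:bias}
\overline{\widehat v}_j=\Psi(v)+\overline q,\qquad|\overline q|\le L\tau^2\gamma^2.
\end{equation}
Moreover, $d\widehat V_j-D\Psi(v)dV_{j-1}=[q^{(n)}-\overline q]_n$ has norm at most $\sum_n|q^{(n)}|$, so
\begin{equation}\label{eq:pert}
|\alpha^{-1}Z_j-D\Psi(v)X_{j-1}|\le L\tau^2\gamma\sqrt{N-1}\le\kappa\sqrt{\lambda_0}.
\end{equation}
Lemma~\ref{lem:right} gives a right inverse $R$ of $X_{j-1}$ on $S_{j-1}$ with $|R|\le\lambda_0^{-1/2}$.
By \eqref{eq:pert}, Assumption~\ref{as:fam}(b) applies to $\Phi=\alpha^{-1}Z_jR$.
Therefore $S_j:=\Phi S_{j-1}\in\Fam$, and $R'=\alpha^{-1}R\Phi^{-1}$ satisfies
\begin{equation}\label{eq:Rprime}
Z_jR'z=z\quad(z\in S_j),\qquad|R'|\le\frac1{\alpha\mu\sqrt{\lambda_0}}\le1.
\end{equation}
Since $\widehat C_j=\gamma^2\alpha^{-2}Z_jZ_j^*$, Lemma~\ref{lem:right} gives the first inequality in (i).

We turn to the analysis step.
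The map $T_j^{-1}R'$ is a right inverse of $X_j$ on $S_j$, and
\[
|T_j^{-1}R'z|^2=|R'z|^2+|HZ_jR'z|^2=|R'z|^2+|Hz|^2\le2|z|^2.
\]
This gives the second inequality in (i).
Next, \eqref{eq:obs} holds on $\ran Z_j$.
Indeed, $\ran Z_j\subset\W$, and if $N=k+1$, then $\ran Z_j=S_j$ by \eqref{eq:Rprime} and a comparison of dimensions.
Applying \eqref{eq:obs} to the columns of $X_j$ and using \eqref{eq:ZW} and Lemma~\ref{lem:gain}, we get
\[
|X_j|_\HS\le b|HZ_jT_j|_\HS+\eta\|Z_j\|_\HS\le b\sqrt r+1\le\tau.
\]
This proves (i) and closes the induction.

It remains to estimate the error.
By \eqref{eq:obs} and \eqref{eq:ZW}, Lemma~\ref{lem:gain} applies with $b+b'=b_*$.
We have
\[
m_j-u_j=a_j+K_j\xi_j,\qquad a_j=(I-K_jH)(\overline{\widehat v}_j-u_j).
\]
Put $g=\Psi(v)-\Psi(u_{j-1})$, so that $|g|\le\|g\|\le L|e_{j-1}|$.
By \eqref{eq:bias} and \eqref{eq:Rprime},
\[
\overline{\widehat v}_j-u_j=(g-\Pi_{S_j}g)+\overline q+Z_jR'\Pi_{S_j}g.
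\]
Assumption~\ref{as:fam}(a) and Lemma~\ref{lem:gain} now yield
\[
|a_j|\le(1+b_*)(\delta\|g\|+|\overline q|)+b_*|R'|\,|g|\le\theta|e_{j-1}|+D\gamma^2.
\]
The projection onto $\K$ does not increase the distance to $u_j\in\K$.
This proves (ii).

The variables $a_j$, $K_j$ and $\Pi_j$ are $\F_{j-1}$-measurable, while $\xi_j$ is centered and independent of $\F_{j-1}$.
The cross term therefore vanishes, and convexity of the square gives
\[
\E[\,|e_j|^2\mid\F_{j-1}]\le|a_j|^2+b_*^2r\gamma^2
\le\theta|e_{j-1}|^2+\frac{D^2\gamma^4}{1-\theta}+b_*^2r\gamma^2.
\]
Iteration proves the first inequality in \eqref{eq:ms}.
The second follows from $\theta\le\frac12$, $b_*\le2b$ and $D\gamma\le3b$.
\end{proof}

\begin{remark}
The order $\gamma^2$ is exact.
Let $\K=\U$ and $H=I$, and let the noise be $N(0,\gamma^2I)$.
By (i), the self-adjoint operator $K_j$ has at least $k$ eigenvalues not smaller than $(1+(\alpha^2\mu^2\lambda_0)^{-1})^{-1}\ge64/65$.
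Hence $\E|e_j|^2\ge(64/65)^2k\gamma^2$ for $j\ge1$.
For $N=k+1$, the leading term of \eqref{eq:ms} is $k\gamma^2/(1-\theta)$.
\end{remark}

When $\K$ contains a neighborhood of the true trajectory, only large noise can activate the projection.
\begin{corollary}\label{cor:plain}
In Theorem~\ref{thm:main}, suppose that $\K$ contains the closed ball of radius $R_0$ about every $u_j$, where $R_0\ge\max\{|e_0|,4D\gamma^2\}$.
Let $0<a\le R_0/(8b)$.
If $|\xi_j|\le a$ for all $j$, then the filter is the unmodified ETKF for all time.
If the noise is $N(0,\gamma^2I)$, then the two filters agree up to time $J$ with probability at least $1-J\,2^{r/2}e^{-a^2/(4\gamma^2)}$.
\end{corollary}
\begin{proof}
As long as $|\Pi_j\xi_j|\le a$, induction with \eqref{eq:path} gives $|m_j-u_j|\le R_0/2+R_0/4+R_0/4$.
Thus $m_j\in\K$.
For Gaussian noise, $\E\exp(|\Pi_j\xi_j|^2/(4\gamma^2))\le2^{r/2}$, and we apply Markov's inequality and a union bound.
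\end{proof}

\section{Application to model dynamics}\label{sec:models}
\subsection{Finite-dimensional and semilinear equations}
We first compare Theorem~\ref{thm:main} with \cite{TS}.
Let $\U=\W=\R^m$ and $H=I$, and let $\Psi_t$ be generated by a $C^2$ vector field, such as that of Lorenz '63 or '96.
Let $\K$ be a closed ball containing the true trajectory.
Assumption~\ref{as:reg} holds by compactness.
Since $D\Psi(v)$ is invertible and continuous in $v$, Assumption~\ref{as:fam} holds with $\Fam=\{\R^m\}$ and $\delta=0$.
Theorem~\ref{thm:main} then gives
\[
\limsup_{j\to\infty}\E|e_j|^2\le\frac{m\gamma^2}{1-\theta}+O(\gamma^4),\qquad\theta=O(\alpha^{-1}).
\]

\begin{remark}
The statement in \cite{TS} asks only for a Lipschitz vector field, and it has no upper bound on $\gamma$ or $C_0$.
Some restriction beyond $C_0\succ0$ is, however, necessary for a lower bound on $\widehat C_j$.
Take a smooth compactly supported vector field on $\R^2$ that equals $(0,x_1^2)$ near the origin.
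For small $a>0$, the members $(0,0)$ and $(\pm a,-ha^2)$ have nonsingular covariance, but their images $(0,0)$ and $(\pm a,0)$ are collinear.
Thus $\widehat C_1$ is singular for every $\alpha$.
Conditions \eqref{eq:init} and \eqref{eq:par} exclude this.

We also do not assume that the unmodified ensemble stays in a ball.
With Gaussian noise and $\widehat C_j\succeq\lambda_*I$, $\lambda_*>0$, the conditional probability that $m_j$ leaves a given ball is bounded below at every step.
It therefore leaves the ball almost surely.
\end{remark}

In infinite dimensions we use a form of the classical cone argument; see \cite{Z}.
Let $\mathcal A\succeq0$ be a self-adjoint operator with compact resolvent.
Let $P$ be one of its spectral projections and $Q=I-P$, with $\mathcal A\preceq\lambda$ on $\ran P$ and $\mathcal A\succeq\lambda+g$ on $\ran Q$.
Put $\Cone(a)=\{z:|Qz|\le a|Pz|\}$.
A subspace $S\subset\Cone(\varepsilon)$ of the same dimension as $\ran P$ is a graph over $\ran P$.
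Therefore
\begin{equation}\label{eq:graph}
\dist(z,S)\le|Qz|+\varepsilon|Pz|\qquad\text{for all }z.
\end{equation}

\begin{lemma}\label{lem:cone}
Let $a\ge1$, $\varepsilon\in(0,1]$ and $\beta>0$.
There is $g_0=g_0(a,\varepsilon,\beta,h)$ with the following property.
Let $g\ge g_0$, and let $z$ be continuous on $[0,h]$ and a strong solution on $(0,h]$ of
\[
z'+\mathcal Az+J(t)z=W(t)z,\qquad z(0)\in\Cone(a),
\]
where $J(t)$ is skew-symmetric and commutes with $P$, and $\int_0^h|W|^2dt\le\beta^2$.
Put $c=(1+a)^{-1}\exp(-\lambda h-(1+2a)\beta\sqrt h)$.
Then
\[
|\widetilde z-z(h)|\le\frac{\varepsilon c}4|z(0)|
\quad\Longrightarrow\quad
\widetilde z\in\Cone(\varepsilon)\ \text{ and }\ |\widetilde z|\ge\frac c2|z(0)|.
\]
\end{lemma}
\begin{proof}
We may assume $z(0)\ne0$.
The functions $p=|Pz|$ and $q=|Qz|$ satisfy, almost everywhere,
\[
p'\ge-\lambda p-|W|(p+q),\qquad q'\le-(\lambda+g)q+|W|(p+q).
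\]
While $p>0$ and $x:=q/p\le2a$, it follows that $p'\ge-(\lambda+(1+2a)|W|)p$ and $x'\le-gx+(1+2a)^2|W|$.
Integration gives
\[
p(t)\ge c|z(0)|,\qquad x(t)\le ae^{-gt}+\frac{(1+2a)^2\beta}{\sqrt{2g}}.
\]
Choose $g_0$ so that the last term and $ae^{-gh}$ are both at most $\varepsilon/4$.
By continuity, these bounds hold on all of $[0,h]$, and $x(h)\le\varepsilon/2$.
Consequently $|P\widetilde z|\ge\frac34p(h)$ and $|Q\widetilde z|\le\frac34\varepsilon p(h)$.
\end{proof}

\begin{proposition}\label{prop:semi}
Consider $u'+Au=F(u)$ on $\U$.
Let $A\succeq I$ be self-adjoint with compact inverse, and let its eigenvalues $a_1\le a_2\le\cdots$ satisfy $\sup_k(a_{k+1}-a_k)=\infty$.
Let $F:\U\to\U$ be globally Lipschitz.
Suppose that there are uniformly bounded operators $F'(u)$, strongly continuous in $u$, with
\[
|A^{-1/2}(F(u+z)-F(u)-F'(u)z)|\le C|z|^2,\qquad u,z\in\U.
\]
Then Assumption~\ref{as:reg} holds with $\K=\U$ and $\|z\|=|A^{1/2}z|$.
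For every $\delta\in(0,1]$, Assumption~\ref{as:fam} holds with some $k$ and a family containing the span of the first $k$ eigenvectors.
\end{proposition}
\begin{proof}
The difference $w$ of two solutions satisfies $|w(t)|\le C|w(0)|$ on $[0,h]$.
Duhamel's formula and $|A^{1/2}e^{-tA}|\le t^{-1/2}$ give \eqref{eq:smooth}.
They also show that the difference $d$ between $w$ and the solution of $z'+Az=F'(u(t))z$, $z(0)=w(0)$, satisfies
\[
|d(t)|\le C\int_0^t\big(|d(t')|+(t-t')^{-1/2}|w(0)|^2\big)\,dt'.
\]
Gronwall's inequality gives \eqref{eq:taylor}.

Take $\varepsilon=\delta/2$ and $\beta>\sqrt h\sup|F'|$.
Choose $k$ with $a_{k+1}-a_k\ge g_0(1,\varepsilon,\beta,h)$ and $a_{k+1}^{-1/2}\le\delta/2$, and let $P$ project onto the first $k$ eigenvectors.
Let $\Fam$ consist of the $k$-dimensional subspaces of $\Cone(\varepsilon)$.
Then \eqref{eq:graph} gives (a), and Lemma~\ref{lem:cone} gives (b) with $\kappa=\varepsilon c/4$ and $\mu=c/2$.
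\end{proof}

Since $\K=\U$, Theorem~\ref{thm:main} applies here to the unmodified ETKF with Gaussian noise and any initial mean.
An example is the system $u_t=\nu u_{xx}+f(u)$ in $L^2(0,1)$ with Dirichlet conditions, where $f\in C^2$ has bounded first and second derivatives.
The quadratic estimate follows from $L^1(0,1)\subset H^{-1}(0,1)$.

\subsection{The Navier--Stokes equations on the rotating sphere}
Let $\mathbb S^2\subset\R^3$ be the unit sphere, $A=-\Delta$ and $\Lambda=(A+\frac14)^{1/2}$.
On spherical harmonics of degree $l$, we have $A=l(l+1)$ and $\Lambda=l+\frac12$.
Let $H^s$ be the Sobolev space of real functions with zero mean, normed by $\|w\|_s=\|\Lambda^sw\|_{L^2}$.
The norm of an operator from $H^s$ to $H^{s'}$ is written $\|\cdot\|_{s\to s'}$.
The projection $P_n$ onto degrees $1,\dots,n$ has rank $n(n+2)$.

The vorticity equation is
\begin{equation}\label{eq:ns}
\partial_t\omega+\nu A\omega+B(\omega)(\omega+2\Omega x_3)=f,\qquad
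B(\omega)=\mathbf u_\omega\cdot\nabla,\quad\mathbf u_\omega=x\times\nabla\Delta^{-1}\omega.
\end{equation}
Here $\nu>0$, $\Omega\in\R$, and $f$ is smooth, independent of time and of zero mean.
Fix an integer $s\ge0$, and set
\begin{equation}\label{eq:spaces}
\U=H^s,\qquad\W=H^{s+1},\qquad\sigma=\max\{s,3\},\qquad\K=\{v:\|v\|_\sigma\le\rho\}.
\end{equation}
We take any $\rho$ for which $\K$ contains the true trajectory.
By Lemma~\ref{lem:pde}, such a $\rho$ exists when $u_0$ ranges over a bounded subset of $H^\sigma$.

\begin{thm}\label{thm:ns}
For \eqref{eq:ns} and \eqref{eq:spaces}, there are $n\in\N$ and $\alpha_0,c_*,C_*>0$, depending only on $\nu,\Omega,f,h,s,\rho$, with the following property.
Let $k=n(n+2)$ and
\[
N\ge k+1,\qquad\alpha\ge\alpha_0,\qquad0<\gamma\le c_*N^{-3/2}.
\]
Start the filter of Definition~\ref{def:etkf} with any mean in $\K$ and with $C_0=\gamma^2P_n$.
Suppose that one of the following holds:
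\begin{enumerate}[label=(\alph*)]
\item $H=I$;
\item $H=P_n$ and $N=k+1$;
\item $\|z\|_s\le|Hz|+\eta\|z\|_{s+1}$ on $H^{s+1}$, with $\eta\le c_*/(\alpha\sqrt N)$.
\end{enumerate}
Then
\begin{equation}\label{eq:nsbound}
\E\|\overline v_j-u_j\|_s^2\le2^{-j}\,\E\|\overline v_0-u_0\|_s^2+C_*N\gamma^2,\qquad j\in\N.
\end{equation}
If, in addition, $s\ge3$, $\rho\ge1+\|e_0\|_s+\sup_j\|u_j\|_s$ and $|\xi_j|\le c_*$ for all $j$, then \eqref{eq:nsbound} holds for the unmodified ETKF.
\end{thm}

Case (b) uses $k$ scalar observations and $k+1$ members.
Case (c) includes $H=P_l$ with $l\ge\alpha\sqrt N/c_*$.
For $s=0$, it also includes cell averages over any sufficiently fine partition of the sphere.
Indeed, the averaging operators converge strongly to the identity in $L^2$, and $H^1\subset L^2$ is compact.

The gaps of $\nu A$ at degree $n$ and the transport term $B(\omega)$ both have size proportional to $n$.
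Lemma~\ref{lem:cone} therefore does not apply directly, and we prepare the proof with two lemmas.
For an operator $O$, write $O_t=e^{\ii t\Lambda}Oe^{-\ii t\Lambda}$, which is $2\pi$-periodic in $t$.
Commutators are computed on smooth functions.
We repeatedly use
\begin{equation}\label{eq:duh}
[O,e^X]=\int_0^1e^{\lambda X}[O,X]e^{(1-\lambda)X}d\lambda,\qquad
e^{-X}Oe^X=O+\int_0^1e^{-\lambda X}[O,X]e^{\lambda X}d\lambda.
\end{equation}

\begin{lemma}\label{lem:comm}
For smooth $\omega,\omega'$ and $t,t'\in\R$,
\begin{gather*}
\|B(\omega)_t\|_{1\to0}\le C\|\omega\|_1,\qquad
\|[\Lambda,B(\omega)_t]\|_{1\to0}\le C\|\omega\|_3,\\
\|[B(\omega)_t,B(\omega')_{t'}]\|_{1\to0}\le C\|\omega\|_3\|\omega'\|_3.
\end{gather*}
\end{lemma}
\begin{proof}
In this proof, functions may be complex and have nonzero mean.
The group $e^{\ii t\Lambda}$ is unitary on every Sobolev space, so we may take $t'=0$.
The first bound follows from $\|\mathbf u_\omega\|_\infty\le C\|\omega\|_1$.

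Multiplication by a coordinate splits as $x_i=x_i^++x_i^-$, where $x_i^\pm$ maps degree $l$ to degree $l\pm1$ and has norm at most one on $L^2$.
Hence $\Sigma_i:=[\Lambda,x_i]=x_i^+-x_i^-$ is bounded, $[\Lambda,\Sigma_i]=x_i$, and
\[
(x_i)_t=x_i\cos t+\ii\Sigma_i\sin t,\qquad[A,x_i]=2\Lambda\Sigma_i-x_i.
\]
Take the commutator of the last identity with $x_j$.
Since $[[A,x_i],x_j]=-2\nabla x_i\cdot\nabla x_j$, we obtain
\[
\Lambda[\Sigma_i,x_j]=-\nabla x_i\cdot\nabla x_j-\Sigma_j\Sigma_i.
\]
The right-hand side is bounded on $L^2$.
Thus $\|[(x_i)_t,x_j]\|_{0\to1}\le C$.

For $p\in\R^3$, multiplication by $e^{\ii p\cdot x}$ is unitary on $L^2$ and has norm at most $C(1+|p|)$ on $H^1$.
Applying \eqref{eq:duh} once and twice, respectively, gives
\[
\|[\Lambda,e^{\ii p\cdot x}]\|_{0\to0}\le C|p|,\qquad
\|[(e^{\ii p\cdot x})_t,e^{\ii p'\cdot x}]\|_{0\to1}\le C(1+|p|)^2(1+|p'|)^2.
\]
Extend a smooth real function $a$ on $\mathbb S^2$ to $\R^3$ as $\chi(|x|)a(x/|x|)$, with a fixed cutoff $\chi$ supported near $1$.
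Fourier inversion and the Cauchy--Schwarz inequality give
\[
a(x)=\int\widetilde a(p)e^{\ii p\cdot x}dp,\qquad\int(1+|p|)^2|\widetilde a(p)|\,dp\le C\|a\|_4.
\]
It follows that
\begin{equation}\label{eq:mult}
\|[\Lambda,a]\|_{0\to0}\le C\|a\|_4,\qquad
\|[a_t,a']\|_{-1\to0}=\|[a_t,a']\|_{0\to1}\le C\|a\|_4\|a'\|_4,
\end{equation}
where the equality is by duality.

The rotation fields $J_i=(x\times\nabla)_i$ commute with $\Lambda$.
We have $B(\omega)=\sum_ia_iJ_i$ with $a_i=-(\nabla\Delta^{-1}\omega)_i$, and $\|a_i\|_4\le C\|\omega\|_3$.
The second bound follows from $[\Lambda,B(\omega)]=\sum_i[\Lambda,a_i]J_i$.
For the third, expand
\[
[a_tJ_i,a'J_j]=[a_t,a']J_iJ_j+a'a_t[J_i,J_j]+a_t(J_ia')J_j-a'(J_ja)_tJ_i.
\]
The first term is controlled by \eqref{eq:mult}.
Each other term is a first-order operator followed by an operator of norm at most $C\|a\|_{C^1}\|a'\|_{C^1}$ on $L^2$.
\end{proof}

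For $B=B(\omega)$, define
\[
\overline B=\frac1{2\pi}\int_0^{2\pi}B_t\,dt,\qquad
Y=\frac{\ii}{2\pi}\int_0^{2\pi}(t-\pi)B_t\,dt,\qquad B^\circ=B-\overline B.
\]
In the decomposition by degrees, $\overline B$ consists of the diagonal blocks of $B$.
The $(l,l')$ block of $Y$ is that of $B$ divided by $l-l'$ if $l\ne l'$, and it is zero otherwise.
Both operators therefore preserve real functions of zero mean.
Since $B$ is skew-symmetric, $\overline B$ is skew-symmetric and $Y$ is symmetric.
Moreover, $\overline B$ commutes with every $P_n$, and $[\Lambda,Y]=B^\circ$.
For $M\ge1$, put
\[
E=(\Lambda+M)^{-1},\qquad\Theta(\omega)=-\frac1{4\nu}(YE+EY).
\]
This operator is linear in $\omega$.
Part (iii) below is the averaging step, as in \cite{BGMR,IM}.
The parameter $M$ is introduced to obtain part (ii).

\begin{lemma}\label{lem:normal}
The operator $\Theta(\omega)$ is self-adjoint on $H^0$.
The following hold with $C$ independent of $M$.
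\begin{enumerate}[label=(\roman*)]
\item $\|\Theta(\omega)\|_{0\to0}+\|\Theta(\omega)\|_{1\to1}\le C\|\omega\|_1$.
\item $\|[\Theta(\omega),\Theta(\omega')]\|_{0\to0}\le CM^{-1}\|\omega\|_3\|\omega'\|_3$.
\item If $\omega$ is smooth and $\|\omega\|_3\le\rho'$, then
\[
e^{-\Theta(\omega)}(\nu A+B(\omega))e^{\Theta(\omega)}=\nu A+\overline B(\omega)+W_0,
\qquad\|W_0\|_{0\to0}\le C(M,\rho').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By density, we may assume that $\omega$ and $\omega'$ are smooth.
Then $\Theta$ is bounded on every $H^m$, so $e^{\pm\Theta}$ preserves smooth functions.
By integration, the bounds of Lemma~\ref{lem:comm} remain valid when either factor is replaced by the corresponding $Y$ or $B^\circ$.
We also have $\|E\|_{0\to1}\le1$ and $\|E\|_{0\to0}\le1/M$.

The operators $YE$ and $B^\circ E$, and their adjoints $EY$ and $-EB^\circ$, have norm at most $C\|\omega\|_1$ on $H^0$.
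Since $[\Lambda,\Theta]=-(B^\circ E+EB^\circ)/(4\nu)$, (i) follows.

For (ii), normalize $\|\omega\|_3=\|\omega'\|_3=1$.
Since $YE-EY=EB^\circ E$, the operator $\Theta$ differs by $O(1/M)$ from both $-EY/(2\nu)$ and $-YE/(2\nu)$.
Use the first form for the left factor of each product and the second for the right factor.
This gives
\[
[\Theta(\omega),\Theta(\omega')]=\frac1{4\nu^2}E\,[Y(\omega),Y(\omega')]\,E+O(1/M)=O(1/M).
\]

For (iii), write $O\simeq O'$ if $\|O-O'\|_{0\to0}\le C(M,\rho')$.
We have
\[
[B_t,YE]=[B_t,Y]E+YE[\Lambda,B_t]E\simeq0.
\]
The adjoint of this operator is $[B_t,EY]$.
Hence $[B,\Theta]\simeq0$ and $[B^\circ,\Theta]\simeq0$.
Next,
\[
\nu[A,\Theta]=-\tfrac14\big(B^\circ E\Lambda+\Lambda B^\circ E+\Lambda EB^\circ+EB^\circ\Lambda\big).
\]
Here $B^\circ E\Lambda=B^\circ-MB^\circ E\simeq B^\circ$ and $\Lambda B^\circ E=B^\circ E\Lambda+[\Lambda,B^\circ]E\simeq B^\circ$.
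Taking adjoints gives the same for the other two terms.
Thus $\nu[A,\Theta]\simeq-B^\circ$, and \eqref{eq:duh} yields
\[
e^{-\Theta}\nu Ae^\Theta\simeq\nu A-\int_0^1e^{-\lambda\Theta}B^\circ e^{\lambda\Theta}d\lambda\simeq\nu A-B^\circ,
\qquad e^{-\Theta}Be^\Theta\simeq B.
\]
The sum of these relations is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
By Lemma~\ref{lem:pde}, Assumption~\ref{as:reg} holds, and all solutions starting in $\K$ stay in a ball $\K'=\{\|v\|_\sigma\le\rho'\}$.
By Lemma~\ref{lem:normal}(i), there is $G\ge1$, independent of $M$, such that the norms of $\Theta(\omega)$ on $H^0$ and $H^1$ are at most $\log G$ for $\omega\in\K'$.
Set
\[
b=8G^4,\qquad\delta=\frac1{12bL},\qquad\varepsilon=\frac{\delta}{2G^2}\le\frac1{4G^4}.
\]
We shall choose $M$ first and $n$ afterwards.
Cones are taken in $H^0$, with $P=P_n$.

We first control a change of base point.
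For $\omega,\omega'\in\K'$, write $\Theta=\Theta(\omega)$, $\Theta'=\Theta(\omega')$ and $U(\lambda)=e^{-\lambda\Theta}e^{\lambda\Theta'}$.
Then
\[
\frac{dU}{d\lambda}=U(\lambda)(\Theta'-\Theta)-e^{-\lambda\Theta}[\Theta,e^{\lambda\Theta'}].
\]
By \eqref{eq:duh} and Lemma~\ref{lem:normal}(ii), $U:=U(1)$ satisfies $\|U-e^{\Theta'-\Theta}\|_{0\to0}\le C(\rho')/M$.
The self-adjoint operator $e^{\Theta'-\Theta}$ is bounded below by $G^{-2}$.
We can therefore fix $M$ so that
\[
\langle Uz,z\rangle_{L^2}\ge\frac{\|z\|_0^2}{2G^2}\qquad(z\in H^0,\ \omega,\omega'\in\K').
\]
Since $\|U\|_{0\to0}\le G^2$, for every $n$ and every $z\in\Cone(\varepsilon)$ we obtain
\begin{equation}\label{eq:jump}
\|PUz\|_0\ge\|PUPz\|_0-G^2\|Qz\|_0\ge\frac{\|Pz\|_0}{4G^2}\ge\frac{\|z\|_0}{8G^2}\ge\frac{\|Uz\|_0}b.
\end{equation}
Thus any change of base point maps $\Cone(\varepsilon)$ into $\Cone(b)$, and $b$ does not depend on $n$.

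Next we transform the linearized equation.
Let $v\in\K$, $\omega(t)=\Psi_t(v)$ and $w(t)=D\Psi_t(v)w_0$.
Then
\[
(\partial_t+\nu A+B(\omega))\Lambda^sw=-[\Lambda^s,B(\omega)]w-\Lambda^sB(w)(\omega+2\Omega x_3).
\]
The right-hand side has $H^0$ norm at most $C(1+\|\omega\|_{\sigma+1})\|w\|_s$, for the following reasons.
For even $s$, the operator $\Lambda^s$ is differential, and the commutator is estimated by Leibniz' rule and $\|\mathbf u_\omega\|_{C^s}\le C\|\omega\|_{s+1}$.
For odd $s$, we also use Lemma~\ref{lem:comm} and
$[\Lambda^s,B]=\Lambda[\Lambda^{s-1},B]+[\Lambda,B]\Lambda^{s-1}$.
The last term is estimated by $H^{s+1}\cdot H^s\subset H^s$ if $s\ge1$, and by $\|\nabla\omega\|_\infty\le C\|\omega\|_3$ if $s=0$.

Equation \eqref{eq:ns} gives $\|\partial_t\omega\|_1\le C(\rho')$.
By Lemma~\ref{lem:normal}(i), $\partial_te^{-\Theta(\omega(t))}$ is then uniformly bounded on $H^0$.
Lemma~\ref{lem:normal}(iii) and \eqref{eq:apriori} show that $z(t)=e^{-\Theta(\omega(t))}\Lambda^sw(t)$ solves
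\begin{equation}\label{eq:z}
z'+\nu Az+\overline B(\omega(t))z=W(t)z,\qquad\int_0^h\|W\|_{0\to0}^2\,dt\le\beta^2,
\end{equation}
where $\beta$ is independent of $v\in\K$ and $n$.
The function $z$ is continuous in $H^0$ on $[0,h]$ and smooth for $t>0$.
The gap of $\nu A$ above degree $n$ is $2\nu(n+1)$.
Fix $n\ge1/\varepsilon$ with $2\nu(n+1)\ge g_0(b,\varepsilon,\beta,h)$, and let $c$ be the constant of Lemma~\ref{lem:cone} for $a=b$.

We now verify Assumption~\ref{as:fam}.
Let $\Fam$ consist of the $k$-dimensional subspaces $S\subset H^s$ such that
\[
e^{-\Theta(\omega')}\Lambda^sS\subset\Cone(\varepsilon)\qquad\text{for some }\omega'\in\K'.
\]
The choice $\omega'=0$ shows that $\ran P_n\in\Fam$.
Let $S\in\Fam$, with associated point $\omega'$.
For $y\in H^{s+1}$, \eqref{eq:graph} gives
\[
\dist(y,S)\le G\,(n^{-1}+\varepsilon)\,\|e^{-\Theta(\omega')}\Lambda^sy\|_1\le2G^2\varepsilon\|y\|_{s+1}=\delta\|y\|_{s+1}.
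\]
This is part (a).
For part (b), put $\kappa=\varepsilon c/(4G^2)$ and $\mu=c/(2G^2)$.
Let $v$ and $\Phi$ be as in that part, and let $w_0\in S$.
By \eqref{eq:jump}, the initial value $z(0)=e^{-\Theta(v)}\Lambda^sw_0$ in \eqref{eq:z} lies in $\Cone(b)$.
The vector $\widetilde z=e^{-\Theta(\Psi(v))}\Lambda^s\Phi w_0$ satisfies
\[
\|\widetilde z-z(h)\|_0\le G\kappa\|w_0\|_s\le\frac{\varepsilon c}4\|z(0)\|_0.
\]
Lemma~\ref{lem:cone} gives $\widetilde z\in\Cone(\varepsilon)$ and $\|\Phi w_0\|_s\ge\|\widetilde z\|_0/G\ge\mu\|w_0\|_s$.
Since $\Psi(v)\in\K'$, we conclude that $\Phi S\in\Fam$.

Finally, \eqref{eq:jump} with $\omega=0$ shows that $\|w\|_s\le b\|P_nw\|_s$ on every $S\in\Fam$.
Assumption~\ref{as:obs} therefore holds with this $b$ in all three cases of the theorem, with $\eta=0$ in the first two.
Apply Theorem~\ref{thm:main} with $S_0=\ran P_n$, $\lambda_0=\frac12$ and $\tau=2b\sqrt N$.
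For small $c_*$, conditions \eqref{eq:par} hold, and \eqref{eq:nsbound} follows with $C_*=44b^2$.
If also $c_*\le1/(12b)$, then $D\gamma^2\le3b\gamma\le\frac14$.
The last assertion is then Corollary~\ref{cor:plain}, applied pathwise with $R_0=1+\|e_0\|_s$ and $a=c_*$.
\end{proof}

\section{Summary and discussion}\label{sec:summary}
Under Assumptions~\ref{as:reg}--\ref{as:obs} and the conditions of Theorem~\ref{thm:main}, multiplicative inflation alone keeps a finite ensemble nondegenerate on a moving subspace.
This subspace nearly contains every prediction error, which gives a mean square error of order $\gamma^2$ uniformly in time.
The hypotheses hold for a class of semilinear parabolic equations and for the Navier--Stokes equations on the rotating sphere.

Several restrictions remain.
Our $k$ and $\alpha_0$ are far from the values used in practice, and we do not claim that $k$ is close to the number of unstable directions studied in \cite{TM}.
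The noise must be small, and the initial ensemble must satisfy \eqref{eq:init}.
For the Navier--Stokes equations with Gaussian noise, the bound for all time concerns the filter with projected mean.
Without the projection, Corollary~\ref{cor:plain} covers $s\ge3$ for times exponentially long in $\gamma^{-2}$, with high probability.
Finally, the proof of Theorem~\ref{thm:ns} uses the spectrum of the sphere and does not cover the flat torus.

\appendix
\section{Energy estimates on the sphere}
For each integer $m\ge0$ and initial value in $H^m$, equation \eqref{eq:ns} has a unique global solution, which is continuous in $H^m$ and smooth for $t>0$; see \cite{CRT}, and \cite{T} for the method.
We record the standard estimates used above.
The computations are justified by Galerkin approximation.

\begin{lemma}\label{lem:pde}
For every integer $m\ge0$, solutions with $\|\omega(0)\|_m\le\rho$ satisfy
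\begin{equation}\label{eq:apriori}
\sup_{t\ge0}\Big(\|\omega(t)\|_m^2+\int_t^{t+h}\|\omega\|_{m+1}^2\,dt'\Big)\le C(m,\rho).
\end{equation}
Moreover, \eqref{eq:smooth} and \eqref{eq:taylor} hold in the setting \eqref{eq:spaces}.
\end{lemma}
\begin{proof}
Write $B(v)w=\operatorname{div}(\mathbf u_vw)$.
The embeddings $H^1\subset L^4$ and $H^2\subset L^\infty$ and Leibniz' rule give
\begin{align}
\|B(v)w\|_{m-1}+\|B(w)v\|_{m-1}&\le C\|v\|_m\|w\|_{m+1},&&m\ge0,\label{eq:bil1}\\
\|B(v)w\|_{m-1}&\le C\|v\|_m\|w\|_m,&&m\ge1.\label{eq:bil2}
\end{align}
The identity $\langle B(\omega)(\omega+2\Omega x_3),\omega\rangle_{L^2}=0$ gives \eqref{eq:apriori} for $m=0$.
For $m\ge1$, \eqref{eq:bil2} and $A\succeq\frac89\Lambda^2$ give
\[
\frac d{dt}\|\omega\|_m^2+\nu\|\omega\|_{m+1}^2\le C(1+\|\omega\|_m^4).
\]
By induction, $\int_t^{t+h}\|\omega\|_m^2$ is bounded.
Gronwall's inequality on $[0,h]$ and the uniform Gronwall lemma \cite{T} for later times prove \eqref{eq:apriori}.

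Let $\omega_1,\omega_2$ be two solutions satisfying \eqref{eq:apriori}, and consider
\[
\partial_tw+\nu Aw+B(\omega_1)w+B(w)(\omega_2+2\Omega x_3)=g.
\]
By \eqref{eq:bil1},
\[
\frac d{dt}\|w\|_m^2+\nu\|w\|_{m+1}^2\le C\big(1+\|\omega_1\|_{m+1}^2+\|\omega_2\|_{m+1}^2\big)\|w\|_m^2+C\|g\|_{m-1}^2.
\]
Hence
\begin{equation}\label{eq:lin}
\sup_{[0,h]}\|w\|_m^2+\int_0^h\|w\|_{m+1}^2\,dt\le C\Big(\|w(0)\|_m^2+\int_0^h\|g\|_{m-1}^2\,dt\Big).
\end{equation}
The difference $w=\omega_2-\omega_1$ solves this equation with $g=0$.
By \eqref{eq:apriori} and \eqref{eq:lin} with $m=s$, there is $t_1\in(0,h)$ at which
\[
\|\omega_1(t_1)\|_{s+1}+\|\omega_2(t_1)\|_{s+1}\le C,\qquad\|w(t_1)\|_{s+1}\le C\|w(0)\|_s.
\]
Applying \eqref{eq:lin} with $m=s+1$ from time $t_1$ proves \eqref{eq:smooth}.

The difference between $w$ and its linearization along $\omega_1$ solves the same linear equation with $\omega_2$ replaced by $\omega_1$, zero initial value and $g=-B(w)w$.
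By \eqref{eq:bil1} and \eqref{eq:lin}, $\int_0^h\|g\|_{s-1}^2\,dt\le C\|w(0)\|_s^4$.
One more application of \eqref{eq:lin} proves \eqref{eq:taylor}.
\end{proof}

\end{document}
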